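# The number of binary variables in natural formulations of the edge-weighted maximal clique problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended formulation of the edge-weighted maximal clique problem on $p$ nodes has only $p$ binary variables. We ask how many are needed in a formulation that uses the edge variables alone and is correct for all weights. For large $p$ and any cardinality bound $4\le b\le p$, we show that $\lfloor (p-1)^2/4\rfloor$ binary variables suffice with $O(p^3)$ inequalities, and that one fewer forces more than $2^{\lfloor p/2\rfloor}$ inequalities. With $t<p/2$ fewer, the least number of inequalities is $(2^t-1)(2^{\lfloor p/2\rfloor}-1)+O(p^3)$. A second transition occurs at $t=p/2$, and we determine the logarithm of the least number up to a constant factor for $p/2\le t\le p^2/16$.

*Keywords:* Integer programming; Natural formulation; Implied integrality; Maximal clique problem; Extremal graph theory

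## 1. Introduction

Let $(V,E)$ be a complete graph with $p$ nodes, $q=p(p-1)/2$ edges and real edge weights $c_e$. The *edge-weighted maximal clique problem* asks for a set of at most $b$ nodes whose edges have the largest total weight. Park et al., 1996, studied the following extended formulation.

$$\max \sum_{e\in E}c_ey_e$$

$$\text{s.t.}\quad \sum_{i\in V}x_i\le b, \tag{1}$$

$$y_{ij}\le x_i,\quad y_{ij}\le x_j,\quad x_i+x_j-y_{ij}\le 1,\quad\text{for all } ij\in E, \tag{2}$$

$$x\in\{0,1\}^p,\quad y\ge 0.$$

They showed that it has fewer constraints than the natural formulation of Dijkhuizen and Faigle, 1993, which uses only the edge variables, and that it leads to better LP bounds. Their branch-and-bound phase exploits a third advantage: only $p$ variables have to be declared binary. We ask how much of this advantage can be kept without the node variables.

Let $\mathrm{CP}_b$ be the convex hull of the edge incidence vectors of the cliques with at most $b$ nodes, including the zero vector. By a *natural formulation* we mean a finite system of linear inequalities in $y\in\mathbb R^E$, together with a set $F\subseteq E$, such that the solutions which are integral on $F$ have convex hull $\mathrm{CP}_b$. Equivalently, the mixed-integer program has the correct optimal value for every weight vector. The variables in $F$ are then binary, and the others are continuous.

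For an integer $t$ with $0\le t\le\lfloor (p-1)^2/4\rfloor$, let $N(t)$ be the least number of inequalities in a natural formulation with

$$|F|\le \lfloor (p-1)^2/4\rfloor-t .$$

We prove that, for all sufficiently large $p$ and all $4\le b\le p$,

$$N(t)=(2^t-1)(2^{\lfloor p/2\rfloor}-1)+O(p^3)\qquad\text{if } 0\le t<p/2, \tag{3}$$

$$\log N(t)=\Theta\left(t\log\left(2+\frac{p^2(t-p/2)}{t^2}\right)\right)\qquad\text{if } p/2\le t\le p^2/16. \tag{4}$$

The implied constants are absolute. Hence the least number of binary variables in a natural formulation of polynomial size is exactly $\lfloor (p-1)^2/4\rfloor$, about half of all the variables.

Section 2 reviews earlier work. In Section 3, we count the facets of certain faces of $\mathrm{CP}_b$, and in Section 4 we construct the formulations. Eq. (3) and Eq. (4) are proved in Sections 5 and 6. Section 7 compares the natural and extended formulations, and Section 8 contains concluding remarks.

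We use the following notation. For disjoint node sets $S$ and $T$, $E(S)$ is the set of all pairs in $S$, $[S:T]$ is the set of all pairs with one node in each, and $\delta(v)=[v:V\setminus\{v\}]$. We write $y(F)=\sum_{e\in F}y_e$, and similarly for other vectors. Logarithms are to base 2, $h=\lfloor p/2\rfloor$, and $4\le b\le p$ throughout. The graph $G=(V,E\setminus F)$ is called the *continuous graph* of the formulation. Since $q=\lfloor p^2/4\rfloor+\lfloor (p-1)^2/4\rfloor$, the condition defining $N(t)$ says that $G$ has at least $\lfloor p^2/4\rfloor+t$ edges.

## 2. Previous studies

The formulation of Dijkhuizen and Faigle, 1993, has $q$ binary variables and $O(p^4)$ inequalities. Park et al., 1996, obtained further facets of $\mathrm{CP}_b$ by projection. Later polyhedral studies, such as Macambira and de Souza, 2000, and Sørensen, 2004, work with the node variables. We need the following known inequalities, all of which appear in Park et al., 1996. The second and third are due to Padberg, 1989, and the fourth to Dijkhuizen and Faigle, 1993.

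**Theorem 2.1.** *Let $v\in V$ and $W\subseteq V$, with $v\notin W$ in 3 and 4. Every solution of the extended formulation satisfies the following.*

1. (Star Inequality) $\;y(\delta(v))\le (b-1)x_v$.
2. (Clique Inequality) $\;x(W)-y(E(W))\le 1$.
3. (Cut Inequality) $\;y([v:W])-y(E(W))\le x_v$.
4. (Partition Inequality) $\;y([v:W])-y(E(W))\le 1$.

Kaibel and Weltge, 2015, bounded the number of inequalities in formulations without additional variables when all variables are integer. For mixed-integer formulations, Cevallos et al., 2018, showed that there is a constant $\gamma>0$ such that the cut and matching polytopes of $K_n$ need $\Omega(n/\log n)$ integer variables when at most $2^{\gamma n}$ inequalities are allowed. For matchings in the original space they obtained $\Omega(n)$. Their general model admits additional variables, so no lower bound in it can exceed $p$ for our problem.

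Van der Hulst and Walter, 2025, studied when the integrality of some variables of a given polyhedron implies that of the others. They did so through the fibers obtained by fixing the integer variables. We also use fibers, but we optimize over both the polyhedron and the set of integer variables.

Eq. (3) has a counterpart in extremal graph theory. Lovász and Simonovits, 1983, extending theorems of Mantel and Rademacher, showed that $\lfloor p^2/4\rfloor+t$ edges force at least $th$ triangles when $t<p/2$. We use the stability method familiar from that area, but the number of triangles does not determine the number of facets. Adding a star or a matching with $t$ edges to the larger side of $K_{\lceil p/2\rceil,h}$ creates $th$ triangles in both cases. The corresponding numbers of facets will turn out to be about $2^{t+h}$ and $2^{th}$.

## 3. Facets of $\mathrm{CP}_b(G)$

For a graph $G$, let $\mathrm{CP}_b(G)$ be the convex hull of $0$ and the edge incidence vectors of its cliques with at most $b$ nodes. This polytope lies in the nonnegative orthant and contains the unit vectors. So its facets through $0$ are given by $y_e\ge0$. The other facets are given by $cy\le1$, where $c$ is an extreme point of

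$$D(G)=\{c \mid c(E(S))\le 1\text{ for all cliques } S \text{ of } G \text{ with } 2\le|S|\le b\}.$$

Let $\phi(G)$ be the number of these extreme points.

**Proposition 3.1.** *A natural formulation with continuous graph $G$ has at least $\phi(G)$ inequalities.*

**Proof.** Let $P$ be the polyhedron defined by the inequalities. By convexity, $P\supseteq \mathrm{CP}_b$. A point of $P$ that vanishes on $F$ is integral on $F$, and so it lies in $\mathrm{CP}_b$. Hence setting the variables in $F$ to zero turns the system into a complete description of $\mathrm{CP}_b(G)$. □

A *core* of a graph is a specified set of nodes that meets every edge. The other nodes are called *pages*.

**Proposition 3.2.**

1. *If $H$ is a subgraph of $G$, then $\phi(H)\le\phi(G)$.*
2. *If $G$ is the edge-disjoint union of $H_1,\dots,H_k$ and every triangle of $G$ lies in some $H_i$, then $\phi(G)=\prod_i\phi(H_i)$.*
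3. *If $H_1,\dots,H_k$ are subgraphs of $G$ with disjoint cores, and no page lies in any of the cores, then $\phi(G)\ge\prod_i\phi(H_i)$.*

**Proof.**

1. An extreme point of $D(H)$ extends to a point of $D(G)$ by giving the other edges large negative values. Its extensions form a nonempty face of $D(G)$. This face has an extreme point, since $D(G)$ contains no line.
2. Every clique with at least two nodes lies in one $H_i$. So $D(G)$ is the product of the $D(H_i)$.
3. In the union of the $H_i$, no edge joins two pages or two different cores. So 2 applies to the union, and then 1 applies. □

Suppose $G$ is obtained from a bipartite graph with sides $U,W$ by adding an *apex* $r$, and possibly a second apex $r'$ not adjacent to $r$. Then $G$ has no $K_4$. With $w_e=(1-c_e)/2$, the constraints of $D(G)$ say that $w\ge0$ and that every triangle has $w$-weight at least 1. For neighbors $u\in U$ and $v\in W$ of $r$, put $\xi_u=w_{ru}$ and $\xi_v=1-w_{rv}$. Define $\eta$ in the same way from $r'$. The constraints become

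$$\xi_u,\eta_u\ge0,\qquad \xi_v,\eta_v\le1,\qquad w_{uv}\ge\max\{0,\ \xi_v-\xi_u,\ \eta_v-\eta_u\}, \tag{5}$$

where undefined terms are omitted.

The *active equations* of $(\xi,\eta)$ are its tight bounds and the equalities between terms that attain a maximum in Eq. (5). A feasible point is extreme if and only if each $w_{uv}$ equals its maximum and $(\xi,\eta)$ is the only solution of its active equations.

**Theorem 3.3.**

1. *For $\alpha,\beta\ge1$, $\phi(K_{1,\alpha,\beta})=(2^\alpha-1)(2^\beta-1)+2$.*
2. *Let $n\ge2$. Let $H$ have as its core $K_{2,2n,2n}$, with parts $\{r,r'\}$, $U$, $W$, and let it have $k$ pages, each adjacent exactly to $r$ and the nodes of $U$. Then $\phi(H)\ge n^k$.*
3. *Let $H$ have a triangle as its core, and $k$ pages adjacent to all three of its nodes. Then $\phi(H)\ge3^k$.*

**Proof.**

1. Here only $\xi$ is present. All coordinates that share a value other than 0 or 1 can be moved together without violating an active equation. So an extreme point has a 0–1 vector $\xi$. The zeros of a 0–1 vector are determined by its active equations if and only if there are none or one of them lies in $U$. The same holds for the ones and $W$. Thus the extreme points correspond to the $(2^\alpha-1)(2^\beta-1)$ vectors with a zero in $U$ and a one in $W$, and to the two constant vectors.

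2. Regard $(\xi,\eta)$ as the position of a node in the plane, and let $\theta=1/(n-1)$. Place one node of $U$ and one node of $W$ at each point $(i\theta,j\theta)$, where $0\le i\le n-1$ and $j\in\{0,1\}$. The following equations are active.
   - For $u,v$ at the same point, $\xi_u=\xi_v$ and $\eta_u=\eta_v$.
   - For $u$ directly above $v$, $\xi_u=\xi_v$.
   - For $u$ directly to the right of $v$, $\eta_u=\eta_v$.
   - For $u$ at $(i\theta,0)$ and $v$ at $((i+1)\theta,\theta)$, $\xi_v-\xi_u=\eta_v-\eta_u$.

   They force two rows and $n$ equally spaced columns, with the same spacing between the rows as between the columns. The bounds $\xi=\eta=0$ at the origin and $\xi=1$ in the last column then determine all positions.

   Treat each page $z$ as a further node on the side $W$, and give $\xi_z$ any of the $n$ values $i\theta$. Then $\xi_z=\xi_u$ is active for some $u\in U$. This gives $n^k$ extreme points.

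3. Let the core be $\{1,2,3\}$. Put $c_{12}=c_{13}=1$ and $c_{23}=-1$, which is an extreme point for the triangle. Since $b\ge4$, the values $\ell_i=c_{iz}$ at a page $z$ are subject to
$$\ell_i\le1,\quad \ell_1+\ell_2\le0,\quad\ell_1+\ell_3\le0,\quad\ell_2+\ell_3\le2,\quad\ell_1+\ell_2+\ell_3\le0.$$
The points $(1,-1,-1)$, $(0,0,0)$ and $(-2,1,1)$ are extreme for this system, and the pages can choose among them independently. □

We call $K_{1,1,k}$ a *book*, with one edge as its core. By part 1, a book with $k$ pages has $\phi\ge2^k$.

Given a maximum cut $(A,B)$ of $G$, an edge of $G$ within $A$ or within $B$ is called *inner*, and a nonadjacent pair in $[A:B]$ is called *missing*. Let $I$ and $M$ be their respective numbers, and write $|A|=p/2+d$.

The next proof combines two known devices. Books on a matching give the standard lower bound on the number of maximal triangle-free graphs, see Balogh and Petříčková, 2014. Averaging over neighborhood cuts appears in Erdős et al., 1988.

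**Proposition 3.4.** *Let $G$ have $p$ nodes and $m\ge\lfloor p^2/4\rfloor+t$ edges, where $t\ge1$. Then*

$$t\le I=M+d^2+(m-p^2/4)\le 8\log\phi(G). \tag{6}$$

**Proof.** The equality and the first inequality follow from $m=|A||B|-M+I$.

Let $G$ have $\tau$ triangles. There are $3\tau$ pairs consisting of an edge and a common neighbor of its ends. The edges can be split into $p$ matchings, so one matching accounts for at least $3\tau/p$ pairs. Keep each of its edges independently with probability $1/2$. For each of these pairs, with probability at least $1/4$ the edge is kept and the common neighbor lies on no kept edge. Hence some family of books satisfies Proposition 3.2(3) and has at least $3\tau/(4p)$ pages in total, counted separately for each book. So $\log\phi(G)\ge3\tau/(4p)$.

The cut defined by the neighborhood $\Gamma(v)$ has $\sum_{u\in\Gamma(v)}\deg u-2\tau_v$ edges, where $\tau_v$ is the number of triangles containing $v$. By the Cauchy–Schwarz inequality, the average over $v$ is at least $4m^2/p^2-6\tau/p\ge m-6\tau/p$. Therefore $I\le6\tau/p\le8\log\phi(G)$. □

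## 4. Natural formulations with continuous variables

We now show that Proposition 3.1 is nearly exact for the graphs that we need. The idea is that a binary edge variable of value 1 identifies a node $a$ of the clique. The variables $y_{av}$ can then serve as node variables.

**Theorem 4.1.** *Suppose $G$ has no $K_4$, and $V$ can be partitioned into at most five classes so that nodes in the same class have the same neighbors. Then there is a natural formulation with continuous graph $G$ and $\phi(G)+O(p^3)$ inequalities.*

**Proof.** Let $\mathcal L$ consist of Eq. (2), the star inequalities, and those clique and cut inequalities in which $W$ is a union of classes. It has $O(p^2)$ members, which we write as $g(x,y)\le0$.

Order the nodes. An *anchor* is a pair $(a,T)$, where $a$ is a node and $T$ is the set of nodes preceding $a$ in some class that contains no neighbor of $a$. There are at most $5p$ anchors. Define $x^a_a=1$ and $x^a_v=y_{av}$ for $v\ne a$. For a sufficiently large constant $\Lambda$, take the bounds $0\le y\le1$ and the inequalities

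$$\sum_{e\notin F}c_ey_e\le1+\Lambda\, y(F)\quad\text{for all extreme points } c\text{ of } D(G), \tag{7}$$

$$g(x^a,y)\le\Lambda\bigl(1-y([a:T])+y(E(T))\bigr)\quad\text{for all } g\in\mathcal L\text{ and all anchors }(a,T). \tag{8}$$

First, let $y$ be the incidence vector of $E(S)$, where $|S|\le b$. Eq. (7) holds because either $y\in\mathrm{CP}_b(G)$ or $y(F)\ge1$. If $a\in S$, then $x^a$ is the incidence vector of $S$. By Theorem 2.1, the left side of Eq. (8) is then nonpositive and the right side is nonnegative. If $a\notin S$, the right side is at least $\Lambda$. So $y$ is feasible.

Conversely, let $y$ be a solution that is binary on $F$. If $y(F)=0$, then Eq. (7) gives $y\in\mathrm{CP}_b(G)$. Otherwise, let $a$ be the first node joined to an earlier node by an edge of $F$ of value 1. Let $(a,T)$ be the anchor given by the class of that earlier node. Classes are stable in $G$, so $E(T)\subseteq F$, and $y(E(T))=0$ by the choice of $a$. Since $y([a:T])\ge1$, the pair $(x,y)$ with $x=x^a$ satisfies all of $\mathcal L$.

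Let $C$ be the set of ends of the edges of $F$ of value 1. By Eq. (2), $x_u=1$ and $y_{uv}=x_v$ for all $u\in C$ and $v\ne u$. Let $W$ be the set of nodes adjacent in $G$ to all of $C$. It is a union of classes and is disjoint from $C$. A node $v\notin C\cup W$ is joined to $C$ by an edge of $F$ of value 0. Hence $x_v=0$, and $y$ vanishes on $\delta(v)$.

Assign weights to node sets as follows.

- The set $C$ has weight $1-x(W)+y(E(W))$.
- For $v\in W$, the set $C\cup\{v\}$ has weight $x_v-y([v:W\setminus\{v\}])$.
- For distinct $u,v\in W$, the set $C\cup\{u,v\}$ has weight $y_{uv}$.

The first weight is nonnegative by the clique inequality. For the second, let $W_v$ be the set of neighbors of $v$ in $W$. It is a union of classes, and it is stable because $G$ has no $K_4$. The edges of $F$ within $W$ have value 0, so the cut inequality for $v$ and $W_v$ says exactly that this weight is nonnegative. The weights sum to 1, and the sets containing $v\in W$ have total weight $x_v$. So $y$ is the corresponding convex combination of clique vectors.

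It remains to check the cardinalities. The star inequality at a node of $C$ gives $|C|\le b$. At $v\in W$ it gives

$$y([v:W\setminus\{v\}])\le(b-1-|C|)\,x_v .$$

Hence $x(W)=0$ if $|C|=b$, and $y(E(W))=0$ if $|C|\ge b-1$. Every set of positive weight therefore has at most $b$ nodes, and $y\in\mathrm{CP}_b$. □

**Corollary 4.2.** *There is a natural formulation with $\lfloor (p-1)^2/4\rfloor$ binary variables and $O(p^3)$ inequalities.*

**Proof.** Take $G=K_{\lceil p/2\rceil,h}$. It has no triangle, so $\phi(G)=1$. □

## 5. The first threshold

In this section, we find the exact minimum of $\phi$ when $t<p/2$. We begin with graphs that are one node away from being bipartite.

**Proposition 5.1.** *Let $G$ have $p$ nodes and at least $\lfloor p^2/4\rfloor+t$ edges, where $t\ge1$. If $G-r$ is bipartite for some node $r$, then $\phi(G)\ge(2^t-1)(2^h-1)+2$.*

**Proof.** Let $U,W$ be the sides of $G-r$. For each nonadjacent pair in $[U:W]$, discard one of its nodes. Let $\alpha$ and $\beta$ be the numbers of remaining neighbors of $r$ in $U$ and $W$. Together with $r$ they span $K_{1,\alpha,\beta}$, and counting edges gives

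$$\alpha+\beta\ge\lfloor p^2/4\rfloor+t-|U||W|.$$

Since $|U||W|\le\lfloor p^2/4\rfloor-h$, we have $\alpha+\beta\ge h+t$. Since $|U||W|+\beta\le(|U|+1)|W|\le\lfloor p^2/4\rfloor$, we have $\alpha\ge t$. Similarly $\beta\ge t$, and hence $t\le h$.

Passing to a subgraph, we may assume that $\alpha+\beta=h+t$ and $\alpha,\beta\ge t$. Then $2^\alpha+2^\beta\le2^t+2^h$, and Theorem 3.3(1) gives the result. □

**Theorem 5.2.** *Let $p$ be sufficiently large and $1\le t<p/2$. The minimum of $\phi(G)$ over the graphs with $p$ nodes and at least $\lfloor p^2/4\rfloor+t$ edges is $(2^t-1)(2^h-1)+2$.*

**Proof.** Add a star with $t$ edges to the first side of $K_{\lceil p/2\rceil,h}$. The edges that lie in triangles form $K_{1,t,h}$, so this graph attains the stated value.

Suppose that $G$ has a smaller value. Then $\lambda=\log\phi(G)<h+t<p$. Fix a maximum cut $(A,B)$. By Eq. (6), each of $I$, $M$ and $d^2$ is at most $8p$.

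Put $\varepsilon=1/100$. Let $Z$ be the set of nodes of degree at most $(1/2-\varepsilon)p$, and let $X$ be the set of other nodes that lie on more than $\varepsilon p$ inner edges. The bounds on $I$, $M$ and $d$ give $|X|+|Z|=O(1)$. Call the remaining nodes *ordinary*. An ordinary node lies in at most $2\varepsilon p+|d|\le3\varepsilon p$ missing pairs.

Take a maximum matching of inner edges between ordinary nodes, and let $\nu$ be its size. Each of its edges is the core of a book with at least $(1/2-7\varepsilon)p$ pages, even if a bounded number of nodes must be avoided. Three such books would give $\lambda>p$, so $\nu\le2$. Moreover, at most $2\nu\varepsilon p$ inner edges join two ordinary nodes.

Since the cut is maximum, each $r\in X$ has more than $\varepsilon p$ neighbors on each side. Choose ordinary neighbors $u_r\in A$ and $v_r\in B$ of $r$, all distinct and outside the matching. Form a book on $ru_r$ with pages in $B$, and a book on $rv_r$ with pages in $A$. We choose the pages outside $X$, the matching and the chosen neighbors. The two books share only $r$ and have at least $\deg r-7\varepsilon p$ pages together. Regard their union as a graph with core $\{r,u_r,v_r\}$. Proposition 3.2 gives

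$$\lambda\ge\sum_{r\in X}(\deg r-7\varepsilon p)+\nu(1/2-7\varepsilon)p. \tag{9}$$

At most $(p-|X|-|Z|)^2/4+2\nu\varepsilon p$ edges join two ordinary nodes. Adding the degrees of the nodes in $X\cup Z$, we obtain

$$t\le\sum_{r\in X}(\deg r-p/2)+2\nu\varepsilon p+O(1). \tag{10}$$

By Eq. (9) and Eq. (10),

$$p/2>\lambda-t\ge0.41\,(|X|+\nu)\,p-O(1).$$

Hence $|X|+\nu\le1$. So the inner edges of $G'=G-Z$ either have a common node or form a triangle of ordinary nodes.

Let $G'$ have $p'$ nodes and $\lfloor p'^2/4\rfloor+t'$ edges. Then $t'\ge t$ if $Z=\emptyset$, and $t'\ge t+\varepsilon p-O(1)$ otherwise.

Suppose the inner edges of $G'$ have a common node, and apply Proposition 5.1 to $G'$. If $Z=\emptyset$, it contradicts the choice of $G$. If $Z\ne\emptyset$, it gives $\lambda\ge t'+\lfloor p'/2\rfloor-2>t+h$, which is again a contradiction.

Finally, suppose they form a triangle. Then $t\le t'\le3$, and the triangle has at least $p/2-|d|-9\varepsilon p\ge0.4p$ common neighbors. Theorem 3.3(3) gives $\lambda\ge0.4p\log3>h+3$. This contradiction completes the proof. □

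**Corollary 5.3.** *Eq. (3) holds for all sufficiently large $p$. In particular, for such $p$, a natural formulation with fewer than $\lfloor (p-1)^2/4\rfloor$ binary variables has more than $2^{\lfloor p/2\rfloor}$ inequalities.*

**Proof.** The case $t=0$ is Corollary 4.2. For $t\ge1$, the lower bound follows from Proposition 3.1 and Theorem 5.2. The extremal graph in Theorem 5.2 is tripartite and has at most four classes, so Theorem 4.1 gives the upper bound. □

## 6. The second threshold

A single apex can supply only about $p/2$ extra edges. Beyond that point, we will show that a graph with few facets must contain the subgraphs of Theorem 3.3(2). For $t\ge p/2$, put

$$s=t-p/2,\qquad \rho=p^2s/t^2 .$$

**Proposition 6.1.** *If $G$ has $p$ nodes and at least $\lfloor p^2/4\rfloor+t$ edges, where $t\ge p/2$, then $\log\phi(G)=\Omega(t\log(2+\rho))$.*

**Proof.** Let $\lambda=\log\phi(G)$. Since $\lambda\ge t/8$ by Eq. (6), we may assume that $\rho$ exceeds a large absolute constant. Put $L=\log\rho$. We may also assume that $\lambda\le tL$. Fix a maximum cut $(A,B)$. Then $M,d^2\le8tL$.

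Let $\kappa=170\,tL/p$ and $n=\lceil\sqrt\rho\,\rceil$. We have $\kappa\ge\max\{1,t/p\}$. Since $\rho\le p^2/t$, the following estimates hold uniformly as $\rho\to\infty$.

$$|d|=o(p),\qquad n\kappa=o(p),\qquad\kappa^2=o(s). \tag{11}$$

(Step 1) *A set $X$ of at most $\kappa$ nodes meets every inner edge.*

At most $160\,tL/p$ nodes lie in more than $p/10$ missing pairs. Suppose the other nodes span a matching of $\lceil5tL/p\rceil$ inner edges. Each of these edges has at least $p/4$ common neighbors outside the matching. The resulting books give $\lambda\ge5tL/4$, a contradiction. So we can take for $X$ the former nodes, together with the ends of a maximum matching of inner edges among the latter.

(Step 2) *The neighborhoods of the nodes in $X$ give rectangles of large total area.*

Let $A'=A\setminus X$ and $B'=B\setminus X$. Call a node *bad* if it lies in more than $2\kappa$ missing pairs of $[A':B']$, and let $f$ be the number of bad nodes.

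For $r\in X\cap A$, let $W_r$ be the set of its neighbors in $B'$. Let $U_r$ be the set of its neighbors in $A'$ that are not bad, reduced to $|W_r|$ nodes if it is larger. Since the cut is maximum, the reduction removes at most $\kappa$ nodes. Put $g_r=|U_r|+|W_r|-|B'|$. For $r\in X\cap B$, interchange the sides. Then

$$I\le\sum_{r\in X}|U_r|+\kappa f+2\kappa^2,\qquad M\ge\sum_{r\in X}(|U_r|-g_r)+\kappa f .$$

The term $2\kappa^2$ accounts for the edges within $X$ and for the reductions. By Eq. (6), $\sum_r g_r\ge t+d^2-3\kappa^2$.

Keep only the nodes $r$ with $g_r>0$. We call $[U_r:W_r]$ the *rectangle* of $r$, and its number of pairs its *area*. Suppose $r\in A$, the other case being symmetric. Then $|W_r|>|B'|/2\ge p/5$. Also $|U_r||W_r|\ge|B'|g_r$, because $(|B'|-|U_r|)(|B'|-|W_r|)\ge0$. So the total area is at least

$$
\begin{aligned}
(p/2-|d|-\kappa)(t+d^2-3\kappa^2)&\ge pt/2-(|d|+\kappa)t+pd^2/4-3p\kappa^2/2\\
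&\ge pt/2-4p\kappa^2\\
&\ge p^2/4+3ps/8 .
\end{aligned}
$$

Here we used $pd^2/4-|d|t\ge-t^2/p$, then $t\le p\kappa$, and Eq. (11).

(Step 3) *There are $J=\lfloor s/(8p)\rfloor+1$ disjoint copies of $K_{2,2n,2n}$, each with many pages.*

Suppose $j<J$ copies have been found, each with its two apexes in $X$ and its other nodes outside $X$. Discard the rectangles of their $2j$ apexes, and delete their other $4nj$ nodes from the remaining rectangles. The area lost is at most

$$jp^2/2+4nj\kappa p\le jp^2\le ps/8 .$$

So the remaining total area $\Sigma$ is at least $p(p+s)/4$.

All rectangles lie in $[A':B']$, which has at most $p^2/4$ pairs. By the Cauchy–Schwarz inequality, the areas of their intersections, summed over ordered pairs of distinct apexes, total at least

$$\Sigma\,(4\Sigma/p^2-1)\ge ts/4 .$$

Hence the remaining rectangles of some $r\ne r'$ meet in a rectangle $[U:W]$ of area at least $ts/(4\kappa^2)$, where $U\subseteq U_r$ and $W\subseteq W_r$. It follows that

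$$|U|,|W|\ge\frac{ts}{4p\kappa^2}=\frac{\kappa\rho}{4(170L)^3}\ge6n\kappa .$$

Choose $2n$ nodes of $U$. They are not bad, so all but at most $4n\kappa$ nodes of $W_r$ are adjacent to all of them. Choose $2n$ of these common neighbors in $W$. With $r$ and $r'$, this gives a new copy. All the common neighbors in $W_r$ are adjacent to $r$, and there are at least $p/5-4n\kappa$ of them.

The $J$ copies have $O(n\kappa)=o(p)$ nodes in total. So each is the core of a graph as in Theorem 3.3(2), with at least $p/6$ pages outside all the copies. Since $J\ge\max\{1,s/(8p)\}$, we have $J\ge t/(9p)$. Proposition 3.2(3) now gives

$$\lambda\ge J\,(p/6)\log n\ge tL/108 .\qquad\square$$

**Proposition 6.2.** *Let $p$ be sufficiently large and $p/2\le t\le p^2/16$. Some graph $G$ satisfying the conditions of Theorem 4.1 has at least $\lfloor p^2/4\rfloor+t$ edges and $\log\phi(G)=O(t\log(2+\rho))$.*

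**Proof.** First, suppose $t\le3p/5$. Take a complete bipartite graph with sides $|U|=h-1$ and $|W|=\lceil p/2\rceil-1$. Join an apex $r$ to all its nodes. Join a second apex $r'$ to $W$ and to a set $R\subseteq U$ of $k=t-\lceil p/2\rceil+2$ nodes. This graph is tripartite, has five classes, and has $\lfloor p^2/4\rfloor+t$ edges. Note that $2\le k\le s+2\le\rho+2$.

Each active equation has the form $\xi_i=\xi_j$, or it belongs to the following list of $O(kp)$ equations:

- a coordinate equals 0 or 1;
- $\eta_v=\eta_u$, with $u\in R$ and $v\in W$;
- $\eta_v-\xi_v=\eta_u-\xi_u$, with $u\in R$ and $v\in W$.

So an extreme point is the only solution of all the equations of these forms that it satisfies.

We claim that, at an extreme point, each coordinate of $\xi$ equals $0$, $1$ or $\zeta-\eta_u+\xi_u$, where $u\in R$ and $\zeta\in Y=\{0,1\}\cup\{\eta_{u'}\mid u'\in R\}$. Suppose another value $\theta$ occurs. It does not occur in $R$, as we see by taking $\zeta=\eta_u$. Increase all $\xi$-coordinates equal to $\theta$ by a common amount. Increase $\eta_v$ by the same amount whenever $v\in W$, $\xi_v=\theta$ and $v$ satisfies an equation of the last type. Such an $\eta_v$ is not in $Y$, by the choice of $\theta$. Hence all the satisfied equations remain true, a contradiction.

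Thus an extreme point is determined by a partition of $U\cup W$ into $O(k^2)$ groups of equal $\xi$-value, together with at most $2p$ equations from the list. There are $k^{O(p)}$ choices for each. So $\log\phi(G)=O(p\log k)$, as required.

Now suppose $t>3p/5$. Take a complete tripartite graph whose first part has $j=\lceil4t/p\rceil\le p/3$ nodes and whose other two parts are as equal as possible. Its number of edges satisfies

$$m\ge\frac{p^2-1}{4}+\frac{jp}{2}-\frac{3j^2}{4}\ge\frac{p^2-1}{4}+t,$$

and so $m\ge\lfloor p^2/4\rfloor+t$. Exactly $k=j(p-j)$ edges meet the first part, and $t\le k\le6t$.

For an extreme point $c$ of $D(G)$, choose $m$ linearly independent tight constraints, and let $z$ be the sum of their coefficient vectors. Then $c$ is the unique maximizer of $zc$ over $D(G)$, so $z$ determines $c$. Every entry of $z$ is a positive integer.

A clique contains at most two edges that meet the first part, and at most one other edge. So the $k$ entries of the first kind sum to at most $2m$. The other $m-k$ entries exceed 1 by at most $k$ in total. Therefore

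$$\phi(G)\le\binom{2m+k}{k}\binom mk\le(9m/k)^{2k}.$$

Since $\rho\ge p^2/(6t)$ in this case, the result follows. □

Combining Propositions 3.1, 6.1 and 6.2 with Theorem 4.1, we obtain the following.

**Theorem 6.3.** *Eq. (4) holds for all sufficiently large $p$.*

## 7. Comparison with the extended formulation

The remaining values of $t$ are easily settled when $b$ is fixed.

**Corollary 7.1.** *For all $t\ge1$, $N(t)\ge2^{t/8}$. If $b$ is fixed and $t\ge p^2/16$, then $\log N(t)=\Theta(p^2)$.*

**Proof.** The lower bound follows from Proposition 3.1 and Eq. (6). For the upper bound, use the complete description of $\mathrm{CP}_b$, which has $q+\phi(K_p)$ inequalities. For $K_p$, the vector $z$ in the proof of Proposition 6.2 has $q$ nonnegative integer entries with sum at most $q\binom b2$. For fixed $b$ there are $2^{O(q)}$ such vectors. □

Table 1 summarizes the comparison.

**Table 1.** Sizes of formulations for large $p$ and $4\le b\le p$, where $k_0=\lfloor (p-1)^2/4\rfloor$

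| Formulation | Binary variables | Inequalities |
|---|---|---|
| Extended | $p$ | $O(p^2)$ |
| Dijkhuizen and Faigle | $q$ | $O(p^4)$ |
| Corollary 4.2 | $k_0$ | $O(p^3)$ |
| Smallest natural | $k_0-1$ | $2^{\lfloor p/2\rfloor}+O(p^3)$ |
| Smallest natural | $k_0-2$ | $3\cdot2^{\lfloor p/2\rfloor}+O(p^3)$ |
| Smallest natural | $k_0-p$ | $2^{\Theta(p\log p)}$ |
| Smallest natural | $p$ | $2^{\Omega(p^2)}$ |

## 8. Concluding remarks

For large $p$ and $4\le b\le p$, a natural formulation of polynomial size can have $\lfloor p^2/4\rfloor$ continuous variables and no more. Thus no polynomial-size family of inequalities in the edge variables can bring the number of binary variables close to that of the extended formulation.

These results concern size only. The formulations of Section 4 contain a large constant, and we make no claim about their LP bounds or running times. The lower bounds assume that integrality is imposed on the edge variables themselves. It would be interesting to know how many integrality constraints are needed when they may be imposed on arbitrary linear forms in $y$. We also leave open the order of $N(0)$, for which we have shown the upper bound $O(p^3)$.
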